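# Ambiguous POMDPs When the Model Stays Hidden: A Complexity Trichotomy and an Exact Bellman Equation for Row-Wise Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ambiguous POMDP (APOMDP) weighs the worst and the best member of a cloud of models in every period. Its optimality equation lets later decisions depend on which model was in force, although a physician never observes this. We study the finite-horizon value attainable, under the same criterion, by randomized plans that do not see the model. We classify its complexity for every monotone, translation-equivariant, piecewise-linear criterion on a cloud of fixed size. The problem is PSPACE-complete for averages and pure maxima, EXP-complete for nonlinear concave criteria, and NEXP-complete for all others. With three or more models, every rational conservatism level strictly between 0 and 1 falls in the last class. It is equally hard to tell a value near 0 from a value near 1, even with totally positive matrices, monotone rewards, and models within any fixed Kullback–Leibler distance of each other. On the positive side, we derive an exact Bellman equation, valid at every conservatism level, for clouds whose rows vary independently. Its solution is convex. When the rows range over finite sets, it can be approximated in polynomial space, and in polynomial time if the numbers of states and observations are fixed.

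*Key words:* ambiguous POMDP; conservatism level; computational complexity; total positivity; rectangularity

## 1. Introduction

After a kidney transplant, the drugs that protect the organ also raise the risk of diabetes. A physician must balance these risks using imperfect tests and a disease model estimated from a few hundred patients. Boloori et al. (2018) formulate this problem as an APOMDP (Saghafian 2018). They place three models near a point estimate. In every period they give weight $\lambda$ to the worst model and weight $1-\lambda$ to the best, with $\lambda\in\{0,0.5,1\}$. The approach raises three questions.

**Attainability.** The APOMDP equation updates the belief separately under each model and then optimizes from each updated belief. A physician sees a test result, but not the model that produced it. Can she attain the computed value?

**The Cost of Moderate Conservatism.** One argument for combining the worst and best cases is that it adds little computational burden (Boloori et al. 2018, footnote 2). This is true of the equation. Is it true of the physician's problem?

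**The Role of Structure.** Medical models often have ordered states, monotone rewards and totally positive ($TP_2$) matrices. Do these properties, or a small cloud, make the problem easier?

From the theory perspective, we answer all three questions for finite horizons and for every monotone, translation-equivariant, piecewise-linear criterion.

1. The equation always gives the attainable value if and only if the criterion is a pure maximum. For every other criterion, it can report almost 1 when no plan attains much more than 0 (Theorem 1).
2. With randomized plans, the attainable value is complete for PSPACE, EXP or NEXP, according to the shape of the criterion (Theorem 2). In the last two cases no polynomial-time algorithm approximates it, and this conclusion needs no unproved complexity assumption.
3. Both results persist under the monotonicity, $TP_2$ and informativeness conditions of Boloori et al. (2018), and for every fixed positive radius of the cloud. The instances have many states. For exact optimization with period-dependent matrices and $0<\lambda<1$, four states already give NEXP-completeness (Theorem 3).

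From the application perspective, we show how to avoid the difficulty. If the cloud contains all combinations of plausible rows, the attainable value satisfies a Bellman equation on ordinary beliefs (Theorem 4). That equation mixes the worst and best *kernels*, whereas the APOMDP equation mixes their *values*.

We review related studies in §2 and present the model in §3. We state the results in §4, discuss their implications in §5, and conclude in §6. All proofs are in the Appendix.

## 2. Related Studies

Four groups of studies are relevant.

**Studies on Robust and Ambiguous POMDPs.** Independent variation of rows, or rectangularity, is the standard route to tractable robust MDPs (Iyengar 2005, Nilim and El Ghaoui 2005). Without it, they become NP-hard (Wiesemann et al. 2013). Osogami (2015) obtains a convex value function for robust POMDPs through a minimax argument. The case $\lambda=1$ of our Theorem 4 is essentially that result, and we reuse the argument. It is known that the information of the two sides matters: Nakao et al. (2021) assume explicitly that the kernel is revealed after each period, and Bovy et al. (2024) compare several game semantics. Latha et al. (2026) relate rectangular robust POMDPs to partially observable games. These studies use worst-case criteria.

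**Studies on the Complexity of Planning.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis 1987) and hard to approximate (Lusena et al. 2001). The closest result to ours concerns a finite cloud from which one model is selected once and for all. The max-min problem is then still PSPACE-complete (Brice et al. 2026; see also Bovy et al. 2026). In an APOMDP the model is selected anew in every period. NEXP-completeness is familiar from problems with several decision makers (Bernstein et al. 2002). Here it arises with one decision maker, from her attitude toward ambiguity.

**Studies on Ordered POMDPs.** Total positivity yields monotone value functions and bounds on optimal policies (Lovejoy 1987). We are not aware of an earlier proof that it leaves the complexity of approximation unchanged, even for a single model.

**Studies on Interactive Proofs and Games.** We borrow the sequence form (Koller et al. 1996), the two-prover consistency test (Fortnow et al. 1994), degree reduction (Shen 1992), and the embedding of signed matrices in stochastic ones (Turakainen 1969). Hiding a randomly chosen test in the state goes back to Papadimitriou and Tsitsiklis (1987). Reading a mixture of a minimum and a maximum as a game is standard (Peres et al. 2009). Games in which both players have private information capture EXP (Feigenbaum et al. 1995, Feige and Kilian 1997). We adapt the algebraic binary search of Feige and Kilian. Because our adversary sees everything the physician sees, we add a cut-and-choose step.

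## 3. The Hidden-Model APOMDP

### 3.1. The Problem Setting

In each period $t=1,\dots,N$ the physician takes an action, the patient's hidden state changes, and a test result is observed. The physician remembers her actions, the test results, and the outcomes of any lotteries she has used. She does not observe the model.

### 3.2. The Elements of the Model

**States, actions and observations:** finite sets $\mathcal S$, $\mathcal A$ and $\mathcal O$.

**Cloud:** models $m=1,\dots,K$, with transition matrices $P^a_m$ and observation matrices $Q^a_m$. We put $T^{a,o}_m=P^a_m\,\mathrm{diag}(Q^a_m(\cdot,o))$.

**Beliefs:** nonnegative row vectors, left unnormalized. The initial belief $b_1$ is a probability vector.

**Rewards:** immediate rewards $r_t(a)\in[0,1]^{\mathcal S}$, a terminal reward $R\in[0,1]^{\mathcal S}$, and a discount factor $\beta\in[0,1]$.

**Criterion:** a continuous nondecreasing function $F:\mathbb R^K\to\mathbb R$ that satisfies $F(x+c\mathbf 1)=F(x)+c$ and agrees at each point with one of finitely many rational linear forms. Such a function is positively homogeneous. These are the piecewise-linear members of the class studied by Ghirardato et al. (2004). The APOMDP criterion is
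$$F_\lambda(x)=\lambda\min_m x_m+(1-\lambda)\max_m x_m,$$
where we take $\lambda\in[0,1]$ rational. We call $F$ a *pure maximum* if $F(x)=\max_{m\in I}x_m$ for some nonempty set $I$.

**The APOMDP equation:** $V_{N+1}(b)=bR$ and
$$V_t(b)=\max_a\Big\{b\,r_t(a)+\beta F\Big(\Big(\sum_o V_{t+1}(bT^{a,o}_m)\Big)_{m\le K}\Big)\Big\}.\tag{1}$$
For $F=F_\lambda$, homogeneity shows that this is the recursion (4)–(6) of Boloori et al. (2018). We write $V=V_1(b_1)$.

**Plans:** a plan $\pi$ for period $t$ is a finite lottery over *branches*. A branch consists of an action $a$ and, for each observation $o$, a plan $\pi_o$ for period $t+1$. A plan is *behavioral* if the branches of each lottery carry distinct actions. It is *deterministic* if each lottery has one branch.

We evaluate plans with the criterion used in (1). At period $N+1$, $J^\pi(b)=bR$. Before that,
$$J^\pi(b)=\mathbb E\Big[b\,r_t(a)+\beta F\Big(\Big(\sum_o J^{\pi_o}(bT^{a,o}_m)\Big)_{m\le K}\Big)\Big],\tag{2}$$
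where the expectation is over the branch. The *attainable value* is $W=\sup_\pi J^\pi(b_1)$.

**The computational problem:** for fixed $F$, VALUE$(F)$ asks whether $W\ge\theta$. The instance and $\theta$ are rational, and $N$ is written in unary.

Monotonicity gives $W\le V$, and the inequality can be strict. Suppose that after the first period the patient is diabetic with probability $\frac12+\eta$ under one model and $\frac12-\eta$ under the other. The test is uninformative, and the physician earns 1 if her next prescription matches the state. Equation (1) prescribes differently under the two models, so $V=\frac12+\eta$. A plan cannot do so, and under $F_\lambda$ we get $W=\frac12+\eta\max\{0,1-2\lambda\}$.

## 4. Structural Results

Our first two theorems use instances with the following structure.

**Condition 1 ($\epsilon$-Regularity).** States and observations are linearly ordered, and:

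- (a) there are two actions, $\beta=1$, immediate rewards are zero, and $R$ is nondecreasing;
- (b) every $P^a_m$ and $Q^a_m$ is $TP_2$, meaning that all its $2\times2$ minors are nonnegative;
- (c) $P^a_m\le(1+\epsilon)P^a_{m'}$ and $Q^a_m\le(1+\epsilon)Q^a_{m'}$ entrywise, for all $a,m,m'$;
- (d) for all $a,m,m'$ there is a stochastic matrix $Z$ with $P^a_mQ^a_m=P^a_{m'}Q^a_{m'}Z$.

Parts (a) and (b) imply Conditions 1 and 2 of Boloori et al. (2018). Part (c) bounds the Kullback–Leibler (KL) divergence between corresponding rows by $\log(1+\epsilon)$. Part (d) imposes their informativeness relation on every pair of models.

**Attainability of the APOMDP Value.** The gap in the example above can grow to almost the whole range of the reward.

**Theorem 1 (When the Equation Is Exact).** *If $F$ is a pure maximum, then $W=V$ in every instance. Otherwise, for every $\epsilon>0$ and $n\geq1$, there is an $\epsilon$-regular instance with $V\ge1-2^{-n}$ and $W\le2^{-n}$.*

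**Complexity of the Attainable Value.** One might hope to repair (1) at little cost. Our main result determines the cost for every criterion. Recall that PSPACE, EXP and NEXP denote polynomial space, exponential time and nondeterministic exponential time.

**Theorem 2 (Trichotomy).** *For every criterion $F$, the problem VALUE$(F)$ is*

- *(i) PSPACE-complete if $F$ is linear or a pure maximum;*
- *(ii) EXP-complete if $F$ is concave and not linear;*
- *(iii) NEXP-complete in every other case.*

*For each fixed $\epsilon>0$, the reductions map inputs of length $n$ to $\epsilon$-regular instances in which either $W\ge1-2^{-n}$ or $W\le2^{-n}$. All these statements also hold when plans must be behavioral. In cases (i) and (iii), they also hold when plans must be deterministic.*

The proof turns the kinks of $F$ into players. A concave kink acts as an adversary and a convex kink acts as an ally, and both know things that the physician does not. Playing against such an adversary is a linear program of exponential size. Coordinating with such an ally is as hard as a two-prover game.

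**Corollary 1 (Effect of the Conservatism Level).** *VALUE$(F_\lambda)$ is complete for the following classes.*

| Cloud | $\lambda=0$ | $0<\lambda<\frac12$ | $\lambda=\frac12$ | $\frac12<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|---|---|
| $K=2$ | PSPACE | NEXP | PSPACE | EXP | EXP |
| $K\ge3$ | PSPACE | NEXP | NEXP | NEXP | EXP |

**Few Health States.** The number of states in Theorem 2 grows with the input. For exact optimization, this is unnecessary.

**Theorem 3 (Four States Suffice).** *Let $0<\lambda<1$, and allow the matrices to depend on the period. Then VALUE$(F_\lambda)$ is NEXP-complete on instances with four states, three models, two actions and two observations.*

**An Exact Equation for Row-Wise Clouds.** We now allow the cloud to be large or infinite, and use the criterion $F_\lambda$.

**Condition 2 (Row-Wise Cloud).** For each action, each row of $P^a$ and each row of $Q^a$ ranges over its own nonempty compact set of probability vectors. The cloud contains all combinations of these rows.

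Let $\mathcal T^a$ be the resulting set of kernels $T=(T^o)_{o\in\mathcal O}$. Let $W_t(b)$ be the supremum of $J^\pi(b)$ over plans for period $t$.

**Theorem 4 (Exact Bellman Equation).** *Suppose Condition 2 holds and $\lambda\in[0,1]$.*

*(i) Every $J^\pi$ is linear in $b$, optimal plans exist, and $W_t$ is convex. If the row sets are finite, $W_t$ is also piecewise linear.*

*(ii) $W_{N+1}(b)=bR$, and*
$$W_t(b)=\max_a\Big\{b\,r_t(a)+\beta\max_{\overline T\in\mathcal T^a}\ \min_{\underline T\in\mathrm{conv}\,\mathcal T^a}\ \sum_oW_{t+1}\Big(b\big[\lambda\underline T^o+(1-\lambda)\overline T^o\big]\Big)\Big\}.\tag{3}$$

*(iii) Suppose the row sets are finite, rational and listed in the input. Then $W$ can be approximated within $\sigma$ in space polynomial in the input size and $\log(1/\sigma)$. For fixed $|\mathcal S|$ and $|\mathcal O|$, a $\sigma$-optimal randomized finite-state controller can be computed in time polynomial in the input size and $1/\sigma$.*

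Equation (3) carries a single belief forward for each observation. Convexity holds without assuming that one model is worst at every belief, which is the assumption Boloori et al. (2018) use to obtain convexity in (1).

## 5. Implications for Modeling

**Observation 1 (Moderation Is the Hardest Case).** *With three models, the levels $\lambda=0$, $\lambda=1$ and $\lambda=0.5$ give PSPACE-, EXP- and NEXP-complete problems, respectively.*

Equation (1) can be evaluated depth-first in polynomial space. Unless PSPACE = EXP, no modification that keeps this property can approximate $W$ on all three-model clouds when $\lambda>0$. Other familiar criteria do not help. The median of three models falls in case (iii), and the average of the two worst falls in case (ii).

**Observation 2 (Order Does Not Give Tractability).** *Even for ordinary POMDPs with two actions, $TP_2$ matrices and a monotone terminal reward in $[0,1]$, approximating the optimal value within any constant below $\frac12$ is PSPACE-hard.*

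This is Theorem 2 with $K=1$.

**Observation 3 (A Larger Cloud Can Be Easier).** *For $0<\lambda<1$, replacing three models by all combinations of their rows moves the approximation problem from NEXP-hard to polynomial space.*

The replacement changes the objective, so it is a modeling decision. It is a natural one when the cloud comes from row-wise KL balls, as in Boloori et al. (2018). Keeping the entire balls satisfies Condition 2, and (3) then gives a value that a physician can attain.

## 6. Conclusion

We have determined when the APOMDP equation is attainable without observing the model, and how hard the attainable value is for every piecewise-linear criterion in our class. We have also given an exact equation for row-wise clouds.

The study has three limitations. (1) The lower bounds concern worst cases as the horizon grows. They do not measure the gap $V-W$ in any clinical data set. (2) Theorem 2 uses many states, while Theorem 3 uses period-dependent matrices and exponentially small differences in value. (3) We do not impose Conditions 3 and 4 of Boloori et al. (2018), which restrict the solution of (1).

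Future research could ask how informative the tests must be for the lower bounds to fail. It could also determine the complexity of approximating $W$ for general clouds with few states.

## Appendix: Proofs

### A.1. Upper Bounds

If $F(x)=\sum_m p_mx_m$, induction in (2) shows that $J^\pi$ is the value of $\pi$ in the POMDP with kernels $\sum_mp_mT^{a,o}_m$.

If $F(x)=\max_{m\in I}x_m$, then (1) describes a POMDP with actions $(a,m)\in\mathcal A\times I$. This POMDP has an optimal deterministic policy that depends only on past observations. Keeping its $a$-components gives a plan with $J^\pi(b_1)\ge V$, so $W=V$.

In both cases a deterministic plan is optimal, and depth-first evaluation takes polynomial space.

Now let $F$ be arbitrary. Recursion (2) evaluates a node $\nu$ of a plan at no more than $K^N$ beliefs $b_{\nu,\mu}$, one for each sequence $\mu$ of past models. By Carathéodory's theorem, the lottery at $\nu$ can be reduced to $K^N+1$ branches without changing these values. We may therefore fix the tree with $K^N+1$ branches per action at every node, or one per action for behavioral plans. It has exponentially many nodes.

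Let $x_\nu$ and $x_e$ be the products of the lottery probabilities leading to node $\nu$ and to branch $e$. Write $\nu(e,o)$ for the node that follows $e$ and $o$. Plans correspond to nonnegative solutions of
$$x_{\rm root}=1,\qquad x_\nu=\sum_{e\text{ at }\nu}x_e,\qquad x_{\nu(e,o)}=x_e.$$
By homogeneity, the numbers $y_{\nu,\mu}=x_\nu J^\nu(b_{\nu,\mu})$ are determined by
$$y_{\nu,\mu}=\sum_{e\text{ at }\nu}\Big[x_e\,b_{\nu,\mu}r_t(a_e)+\beta F\Big(\Big(\sum_oy_{\nu(e,o),\mu m}\Big)_m\Big)\Big],$$
with $y_{\nu,\mu}=x_\nu b_{\nu,\mu}R$ at the leaves.

For each occurrence of $F$, guess a closed polyhedral cone on which $F$ is linear and which contains the argument. What remains is a linear program of exponential size, so VALUE$(F)$ is in NEXP. For deterministic plans, one guesses the plan itself.

If $F$ is concave, it is the minimum of its linear pieces. Replace each occurrence by a variable bounded above by all the pieces, and maximize $y_{\rm root}$. Monotonicity makes this relaxation exact, so the problem is in EXP.

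These arguments allow period-dependent matrices. ∎

### A.2. Four Lemmas

A *device* for $F$ consists of a rational $c\in[0,1]^K$, a set $I$ of models, and rationals $0\le p_0\le p_1\le1$ and $\delta_0>0$ such that
$$F(c+u_1\mathbf 1_I+u_0\mathbf 1_{I^c})=F(c)+\operatorname*{opt}_{p\in\{p_0,p_1\}}\{pu_1+(1-p)u_0\}\quad\text{for }|u_0|,|u_1|\le\delta_0.\tag{4}$$
It is a *min-device* or a *max-device* if $p_0<p_1$ and opt is min or max, respectively. It is a *coin* if $0<p_0=p_1<1$.

**Lemma 1 (Devices).** *A nonconvex criterion has a min-device. A nonconcave criterion has a max-device. A convex criterion that is not a pure maximum has a coin.*

*Proof.* The hyperplanes on which two of the defining forms agree cut $\mathbb R^K$ into open cells. On each cell $F$ is linear. Its gradient there is a probability vector, by monotonicity and translation equivariance.

If $F$ is not convex, convexity fails on some segment. After a small perturbation, the segment has rational endpoints inside cells and crosses the hyperplanes one at a time. At some crossing $c$ the slope decreases. Hence, for small $x$,
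$$F(c+x)=F(c)+\min\{g\cdot x,\ g'\cdot x\},$$
where $g\ne g'$ are the two adjacent gradients. Take $I=\{m:g_m>g'_m\}$, $p_0=\sum_Ig'_m$ and $p_1=\sum_Ig_m$. The nonconcave case is symmetric.

A convex $F$ is the maximum of the forms on its cells. If it is not a pure maximum, some gradient has a coordinate $g_m\in(0,1)$. Take a rational $c$ in that cell and $I=\{m\}$.

In every case, rescaling $c$ and adding a multiple of $\mathbf 1$ puts it in $[0,1]^K$. ∎

A *round* is an instance with period-dependent matrices that satisfies Condition 1(a)–(c) and has the following property: in each period, either all models coincide or each observation matrix has identical rows.

**Lemma 2 (Amplification).** *Given a round, rationals $\theta$ and $\gamma>0$, and an integer $n$, one can construct an $\epsilon$-regular instance with period-independent matrices, in time polynomial in the input size, $n$ and $1/\gamma$. Its value is at least $1-2^{-n}$ if the round has value at least $\theta+\gamma$, and at most $2^{-n}$ if the round has value at most $\theta-\gamma$. Here "value" may mean $V$, $W$, or the optimum over behavioral or deterministic plans.*

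*Proof.* Repeat the round $M=\lceil n/\gamma^2\rceil$ times and keep a score $k$. Before each repetition, one period draws the state from $b_1$. After it, one period raises the score by one with probability $R(s)$ and discards the final state $s$. The terminal reward is $\mathbf 1\{k\ge\theta M\}$.

The new states are triples (period, score, state of the round). The new observations are triples (period, score, observation of the round). Both are ordered lexicographically. States of earlier periods get terminal reward 0. States of the last period lead to an extra absorbing top state, which has reward 1 and its own top observation.

Let $w$ be the value of the round, and let $g_j(k)$ be the value from score $k$ with $j$ repetitions left. Once the score is observed, the belief is a multiple of a known unit vector, whichever models were used. By monotonicity, it is optimal to continue optimally from that state. The current repetition is therefore the round with terminal reward
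$$g_{j-1}(k)\mathbf 1+[g_{j-1}(k+1)-g_{j-1}(k)]R.$$
By induction the bracket is nonnegative. Homogeneity and translation equivariance then give $g_j(k)=(1-w)g_{j-1}(k)+wg_{j-1}(k+1)$. The new value is thus $\Pr\{\mathrm{Bin}(M,w)\ge\theta M\}$, and Hoeffding's inequality gives the stated bounds.

Conditions 1(a) and 1(c) are immediate. For (b), take two rows with different (period, score). Every point in the support of the lower row is at most every point in the support of the higher row, so their minors are nonnegative. Rows with the same pair inherit $TP_2$ from the round. In a scoring period, their only nontrivial minor is $R(s')-R(s)\ge0$.

For (d), consider the periods in which the models differ. There, let $Z$ redraw the last coordinate of the observation from the common row of $Q^a_m$. Elsewhere, let $Z$ be the identity. ∎

We build rounds from *cards* $i=1,\dots,\Omega$. A card is either *open* or *won*, and carries a prize $\rho_i\in[0,1]$. The hidden state is a card together with its status, ordered first by $i$ and then with open below won. Initially the card is uniformly distributed and open. The card never changes, and a won card stays won.

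Each transition matrix is then block diagonal with blocks $\begin{pmatrix}1-h&h\\0&1\end{pmatrix}$, and is therefore $TP_2$. The terminal reward $(i-1+\rho_i\mathbf 1\{\text{won}\})/\Omega$ is nondecreasing. Its expectation is a constant plus $\Omega^{-2}$ times the *total prize* $\sum_i\rho_i\Pr\{\text{won}\mid i\}$.

**Lemma 3 (Cards).** *Suppose the action and the model in period $t$ determine a bit $e_t$. Let $g$ be a function of $(e_t)_{t\in U}$, and let $0<\eta\le\frac12$. There are $2^{|U|}$ cards whose total prize is $g$ plus a constant. Their winning probabilities are $\frac12\pm\eta$ in the periods of $U$ and zero otherwise. Their prizes are nonnegative and at most $(2\eta)^{-|U|}(\max g-\min g)$.*

*Proof.* Use one card for each $y\in\{0,1\}^U$. In period $t\in U$, it stays open with probability $\frac12+\eta$ if $e_t=y_t$, and $\frac12-\eta$ otherwise. Let $H(e,y)$ be the probability that it is still open at the end.

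The stochastic matrix $H$ is a tensor power of a $2\times2$ matrix whose inverse has absolute row sums $1/(2\eta)$. Hence the range of $\tilde g=H^{-1}g$ is at most $(2\eta)^{-|U|}$ times that of $g$. Give card $y$ the prize $\rho_y=\max\tilde g-\tilde g(y)$. Then
$$\sum_y\rho_y(1-H(e,y))=\sum_y\rho_y-\max\tilde g+g(e).\qquad∎$$

A *program* is a list of $L$ bits, called lines. Each line is one of the following:

- a move of the physician, of an *optimist*, or of a *pessimist*;
- a toss of the coin of $F$;
- a *gate*, which is a function of at most two earlier lines and may be marked as *shown*.

The *output* is a Boolean function of at most two lines. The physician sees only her own moves and the shown gates. The other two players see all earlier lines.

A program is *available* for $F$ if $F$ has the devices it needs. Pessimist moves need a min-device, optimist moves a max-device, and tosses a coin. Gates need either a min-device or a max-device.

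**Lemma 4 (Running a Program).** *Fix $F$, $\epsilon>0$ and $\sigma>0$. From an available program one can construct, in polynomial time, a round and rationals $\kappa$ and $\gamma\ge1/\mathrm{poly}(L)$ with the following properties.*

*(a) Suppose a behavioral physician strategy and an optimist strategy give expected output at least $v$ against every pessimist. Then some behavioral plan has value at least $\kappa+\gamma(v-\sigma)$. The plan is deterministic if the physician strategy is.*

*(b) Suppose a randomized pessimist strategy holds the expected output to at most $v$ against all deterministic physician and optimist strategies. Then $W\le\kappa+\gamma(v+\sigma)$.*

*(c) If the hypothesis of (a) holds for a physician who sees all earlier lines, then $V\ge\kappa+\gamma(v-\sigma)$.*

*Proof.* Fix a rational $\eta\in(0,\frac12)$ with $(1+2\eta)/(1-2\eta)\le1+\epsilon$.

*Step 1: Periods.* A physician move takes one period, in which $e_t$ is the action. A toss takes one period. Every other line takes a run of $\ell$ periods, where $\ell=O(\log L)$ is chosen in Step 4.

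Each period of a toss or a run is assigned the device of its line, and has $e_t=\mathbf 1\{m_t\in I\}$. The bit of a one-period line is $e_t$. The bit of a run is 1 when the average of its $e_t$ exceeds $\bar p=(p_0+p_1)/2$.

In the periods of a shown gate, the observation is $e_t$ with probability $\frac12+\eta$ and $1-e_t$ otherwise. In all other periods it is 0.

For a period $t$ of a gate, let $y_t$ be the value that the gate should have, given the bits of its inputs. Define
$$\Phi(e)=\text{output}+\sum_{t\text{ in a gate}}\pm\Big[\frac{2(2y_t-1)(e_t-\bar p)}{p_1-p_0}-1\Big],\tag{5}$$
with sign $+$ for a max-device and $-$ for a min-device. The bracket has mean $0$ if $e_t$ is Bernoulli$(p_{y_t})$. It has mean $-2$ if $e_t$ is Bernoulli$(p_{1-y_t})$.

*Step 2: Cards.* For each period $t$ with a device, write $c^t$ for the vector of the device. Add a card with prize 1 that can be won only in period $t$, with probability $\frac12+\eta c^t_m$ under model $m$.

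Next, apply Lemma 3 to each term of $\eta\delta\Phi$. Each term involves at most $2\ell+1$ periods, so there are polynomially many cards. For the same reason, we can choose $\delta\ge1/\mathrm{poly}(L)$ so that all prizes are at most 1 and $\delta\max|\Phi|\le\delta_0$ for every device.

The result is a round. Its observations do not depend on the state. Given all actions and models, its expected terminal reward is
$$\text{constant}+\eta\,\Omega^{-2}\Big[\sum_tc^t_{m_t}+\delta\Phi(e)\Big].\tag{6}$$

*Step 3: The induced game.* Fix a plan $\pi$, and consider the following zero-sum game of perfect information with payoff $\Phi$. The lotteries of $\pi$ and the observations are chance moves. In a min-device period the pessimist chooses $p\in\{p_0,p_1\}$, and in a max-device period the optimist does. In a coin period $p=p_0$. Then $e_t$ is drawn from Bernoulli$(p)$.

We claim that (2), evaluated at the normalized belief at the start of period $t$, equals
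$$\kappa_t+\eta\,\Omega^{-2}\Big[\sum_{t'<t}c^{t'}_{m_{t'}}+\delta G\Big].$$
Here $G$ is the current value of the game, and $\kappa_t$ depends only on $t$.

At the end of the round this is (6). In a period without a device, the models coincide and the claim passes back directly. In a device period, the argument of $F$ is a positive affine image of
$$c^t+\delta u_1\mathbf 1_I+\delta u_0\mathbf 1_{I^c},$$
where $u_e$ is the expected continuation value of the game given $e_t=e$. Equation (4) completes the induction. Thus $J^\pi(b_1)=\kappa+\gamma G^\pi$, where $G^\pi$ is the value of the whole game, $\kappa=\kappa_1$ and $\gamma=\eta\delta\Omega^{-2}$.

We next show that the player who controls a gate period chooses $p_{y_t}$. Suppose this holds in all later periods. Then continuation values, net of the brackets in (5) incurred through period $t$, lie in $[0,1]$. The other choice therefore costs the player 2 and gains at most 1. Consequently, $G^\pi$ is the value of the game in which gate periods always use $p_{y_t}$ and the payoff is the output.

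*Step 4: Noise.* In the runs, write $e_t=\mathbf 1\{\omega_t\le p\}$ with independent uniform variables $\omega_t$, and generate the observations by independent flips. Call these variables and flips the *noise*.

The noise is *good* if, for every run and each $y\in\{0,1\}$, using $p_y$ throughout the run has two effects. First, the bit of the run is $y$. Second, if the run is shown, the average observation exceeds $\frac12-\eta+2\eta\bar p$ exactly when $y=1$. By Hoeffding's inequality, some $\ell=O(\log L)$ makes the noise good with probability at least $1-\sigma$.

For (a), let the physician decode the shown runs by this threshold and follow her strategy. Let the optimist play a move $y$ by using $p_y$ throughout its run. For each fixed good noise, any pure pessimist strategy in the game induces a strategy in the program. Hence $G^\pi\ge v-\sigma$.

For (b), let the pessimist play his moves in the same manner. Fix a pure optimist strategy, a good noise, and an outcome for every lottery of $\pi$. The physician's observations are now functions of the shown lines, and the optimist's information is a function of the earlier lines. Both therefore follow deterministic strategies of the program. Averaging gives $G^\pi\le v+\sigma$.

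For (c), Steps 3 and 4 apply unchanged when the physician may also use the past bits $e_t$. By monotonicity, (1) dominates the value of any such rule. ∎

### A.3. Proof of Theorem 1

Pure maxima were treated in §A.1. Any other criterion has a min-device or a coin, by Lemma 1. Consider a program with two lines. The first is a pessimist move or a toss, and the second is a physician move. The output is 1 if they agree.

A physician who sees the first line always succeeds. One who does not see it succeeds with probability $\frac12$ against a uniformly random pessimist, or at most $\max\{p_0,1-p_0\}<1$ against the coin. Apply Lemma 4(b) and (c) with small $\sigma$, and then Lemma 2. ∎

### A.4. Proof of Theorem 2

The upper bounds are in §A.1. By Lemma 2, it suffices in each case to construct a round with an inverse-polynomial gap between yes-inputs and no-inputs.

**Case (i).** We make all models equal, so that $F$ is irrelevant. Every language in PSPACE has a public-coin interactive proof (Shamir 1992). That is, from the input one can construct a polynomial-size circuit $C$ on an interleaved sequence of fair coins and prover bits. The optimal acceptance probability is at least $\frac23$ for yes-inputs and at most $\frac13$ for no-inputs.

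Each coin will be an observation, which the physician is asked to copy with her next action. Her other actions supply the prover bits and, at the end, values for the gates of $C$. Define
$$\text{score}=\text{claimed output}-\#\{\text{inconsistent gates}\}-2\,\#\{\text{wrong copies}\},$$
where the gates are checked against the copies. The score never exceeds the value of $C$ on the true coins and the prover bits. Faithful copying and evaluation give equality. So under fair coins, the optimal expected score equals the optimal acceptance probability.

The first two terms are sums of functions of at most three actions. Realize them by Lemma 3 with $\eta=\frac12$. For the $j$th coin, add two cards $\bot_j$ and $\top_j$, each with prize 1. They are won when the $j$th copy is 0 and 1, respectively. Order the cards as
$$\bot_1<\bot_2<\cdots<\text{all other cards}<\cdots<\top_2<\top_1.$$
Let the $j$th coin show 1 with probability $0$ on $\bot_1,\dots,\bot_j$, with probability $1$ on $\top_1,\dots,\top_j$, and with probability $\frac12$ elsewhere. This probability is nondecreasing in the state, so the observation matrix is $TP_2$. In all other periods the observation is constant.

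On the middle cards, all coins are fair. On $\bot_j$ and $\top_j$, the first $j-1$ coins are fair and the $j$th is 0 and 1, respectively. These two cards therefore contribute twice the probability, under fair coins, that the $j$th copy is correct. The total prize is the expected score plus a constant, so the gap is at least $\Omega^{-2}/3$.

**Case (ii).** Here $F$ is nonconvex, so pessimist moves and gates are available.

EXP equals alternating polynomial space (Chandra et al. 1981). Take a one-tape machine that alternates binary existential and universal steps, beginning with an existential one. We may assume that it halts within an even number $n_*\le2^{\mathrm{poly}(n)}$ of steps. It then stays in its final configuration, with the verdict in the first cell.

Encode configurations cell by cell in $\{0,1\}^k$, with $k=\mathrm{poly}(n)$. Each output bit of the two successor maps $s_0,s_1$ depends on boundedly many input bits. Let $\chi_0(u)$ be the verdict bit, and put
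$$\chi_{j+1}(u)=1-\chi_j(s_0u)\,\chi_j(s_1u).$$
Two such steps form an OR of ANDs. So the input is accepted exactly when $\chi_{n_*}(u_0)=1$, where $u_0$ is the initial configuration.

Regard $s_0,s_1$ as polynomial maps of bounded degree over a finite field $\mathbb F$ of characteristic 2. Starting from the multilinear extension of $\chi_j$, apply the last formula. Then apply, for $i=1,\dots,k$, the operation
$$f\mapsto(1-z_i)f|_{z_i=0}+z_if|_{z_i=1}.$$
These operations do not raise the total degree, and they end with the multilinear extension of $\chi_{j+1}$.

List all the intermediate polynomials and pad the list with repetitions. We obtain $f_0,\dots,f_{2^h}$, with $h=\mathrm{poly}(n)$ and total degrees at most $D=O(k)$, such that
$$f_{j+1}(z)=\Gamma_j\big(z,f_j(A_j(z)),f_j(B_j(z))\big).$$
The maps $f_0,\Gamma_j,A_j,B_j$ are computable in polynomial time, uniformly in $j$. The value $f_{2^h}(u_0)$ is 1 for yes-inputs and 0 for no-inputs. Choose $\mathbb F$ of polynomial size with $|\mathbb F|\ge20D+2$.

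The program maintains three objects:

- an interval $[l,r]$;
- a *claim* $(z,v)$, known to the physician, which asserts $f_r(z)=v$;
- a secret *anchor* $(w,y)$, which asserts $f_l(w)=y$.

Initially $[l,r]=[0,2^h]$ and the claim is $(u_0,0)$. The pessimist chooses $w$, and gates compute $y=f_0(w)$. Let $d$ be the least power of two with $d\ge10h$. The following is repeated $h$ times, with $j=(l+r)/2$.

1. The pessimist writes $d$ pairs $(w_i,y_i)$, each asserting $f_j(w_i)=y_i$.
2. The physician names an index $i^*$. All the other pairs are shown.
3. She either disputes one shown pair or accepts. A disputed pair becomes the claim, and $r$ becomes $j$. If she accepts, pair $i^*$ becomes the anchor, and $l$ becomes $j$. An invalid message counts as acceptance.

Now $r=l+1$. The pessimist secretly chooses $s^*\in\mathbb F\setminus\{0,1\}$; an invalid choice gives output 1. Gates compute and show the unique $\xi\in\mathbb F^k$ for which the curve
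$$\varphi(s)=(1-s)A_l(z)+sB_l(z)+s(s-1)\xi$$
satisfies $\varphi(s^*)=w$. The physician writes a univariate polynomial $p$ of degree at most $2D$. The output is 1 if
$$p(s^*)=y\qquad\text{and}\qquad\Gamma_l(z,p(0),p(1))\ne v.\tag{7}$$

*Yes-inputs.* The initial claim is false. The physician draws each $i^*$ uniformly. She disputes a false shown pair if there is one, and accepts otherwise. The claim therefore stays false. The anchor can become false only when $i^*$ is the only false pair, which has probability at most $1/d$ per repetition. So with probability at least $0.9$ the final anchor is true. In that event $p=f_l\circ\varphi$ satisfies (7).

*No-inputs.* The pessimist chooses all points and $s^*$ independently and uniformly, and writes true values. Every claim and anchor is then true. Fix a deterministic physician. Given what she has seen before $\xi$, the point $w$ is uniform. Hence $\xi$ is uniform and independent of $s^*$, so $p$ is also independent of $s^*$. If $p=f_l\circ\varphi$, the second test in (7) fails. Otherwise the first test passes with probability at most $2D/(|\mathbb F|-2)\le0.1$.

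Lemma 4 with $\sigma=0.1$ gives the required round.

**Case (iii).** Here $F$ is not concave and is not a pure maximum. By Lemma 1 it has a max-device, and also a min-device or a coin. In the first case, let *challenge bits* be pessimist moves. In the second, let each challenge bit be the parity of a block of tosses, whose bias decays exponentially in the length of the block.

We use the following form of the PCP theorem (Babai et al. 1991, Arora et al. 1998; see Arora and Barak 2009, Chapter 11). Every language in NEXP has a polynomial-time verifier that uses a polynomial-length random seed to select a constant number $q$ of positions in an exponentially long binary proof. It decides after reading those bits. For yes-inputs, some proof is always accepted. For no-inputs, every proof is rejected with probability at least $\frac12$. We may take $q$ to be a power of two.

The program is as follows.

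1. Challenge bits form a seed, which determines positions $u_1,\dots,u_q$.
2. The optimist writes bits $y_1,\dots,y_q$.
3. Challenge bits form an index $i\le q$. Only the position $u_i$ is shown.
4. The physician writes a bit $a$.

The output is 1 if the verifier accepts $(y_1,\dots,y_q)$ and $a=y_i$.

For a yes-input, the physician and the optimist both answer from a correct proof. The output is 1 for all challenges.

For a no-input, first suppose that the challenge bits are uniform. A deterministic physician defines a proof $\tau$, which is rejected for at least half of the seeds. For such a seed, either the optimist's bits are rejected or $y_i\ne\tau(u_i)$ for some $i$. The expected output is thus at most $1-1/(2q)$.

A pessimist can play uniformly. With tosses, polynomially long blocks bring the challenge bits within total variation $1/(4q)$ of uniform. In both cases the expected output is at most $1-1/(4q)$. Lemma 4 with $\sigma=1/(16q)$ gives the required round.

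In all three cases, the bound for no-inputs covers every plan. The plan for yes-inputs is behavioral, and it is deterministic in cases (i) and (iii). This proves the statements about restricted plans. ∎

**Proof of Corollary 1.** For $K=2$, use $F_\lambda(x)=\frac12(x_1+x_2)+(\frac12-\lambda)|x_1-x_2|$. For $K\ge3$ and $0<\lambda<1$, $F_\lambda$ equals $1-\lambda$ at each unit vector and $(1-\lambda)/2$ at the midpoint of two of them. It is therefore neither concave nor a pure maximum. The cases $\lambda\in\{0,1\}$ are immediate. ∎

### A.5. Proof of Theorem 3

Membership in NEXP was shown in §A.1. For hardness, we run the protocol of case (iii) with one period per bit $e_t$ and no gates. The pessimist makes the challenges. The optimist announces a position to the physician, and acceptance also requires that this position be $u_i$.

Write the acceptance predicate as a NAND circuit. For bits $x,y,z$, the relation $z=\mathrm{NAND}(x,y)$ holds exactly when $x+y+2z-z'=2$ for some bit $z'$. At the end of the protocol, let the optimist write all the bits $z,z'$. Combine these equations, and the equation "output $=1$," using distinct powers of 10 as weights. We obtain integers $w_t$ such that $w_0+\sum_tw_te_t=0$ exactly when all the equations hold.

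Let the payoff be $-(w_0+\sum_tw_te_t)^2$. It lies in $[-H,0]$ for $H=(\sum_{t\geq0}|w_t|)^2$. Let $G^\pi$ be the value of this game between the optimist and the pessimist when the physician follows $\pi$. For a yes-input, some deterministic plan has $G^\pi=0$. For a no-input, the argument of case (iii), applied after fixing the lottery outcomes, gives $G^\pi\le-1/(2q)$ for every plan.

Write $s$ for the running sum, which starts at $w_0$. The row vector $\xi=(1,s,-s^2)$ evolves by the linear map
$$\xi\mapsto(\xi_1,\ \xi_2+w\xi_1,\ \xi_3-2w\xi_2-w^2\xi_1),\qquad w=w_te_t.$$
In the physician's periods, all three models apply this map with $e_t$ equal to her action. In the other periods, models 1 and 2 apply it with $e_t=0$ and $e_t=1$. They emit $e_t$ as the observation if the bit is announced. All other observations are 0.

In those periods, model 3 applies $\xi\mapsto(0,0,-H_t\xi_1)$. In the pessimist's periods we set $H_t=0$. In the optimist's periods we set $H_t=H\lambda^{-j}$, where $j$ counts the later periods that do not belong to the physician.

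Evaluate a plan on these vectors, applying $F_\lambda$ in each period and using the terminal value $\xi_3$. For $h\ge0$, a vector $(0,0,-h)$ has value $-h\lambda^j$ when $j$ such periods remain. Model 3 therefore contributes $0$ in the pessimist's periods and $-H$ in the optimist's. By induction, the values $u_0,u_1$ under models 1 and 2 lie in $[-H,0]$. The two kinds of period thus return
$$\lambda\min\{u_0,u_1\}\qquad\text{and}\qquad(1-\lambda)\max\{u_0,u_1\}-\lambda H.$$
Hence the evaluation equals $\kappa+\gamma G^\pi$, where $\kappa$ and $\gamma>0$ do not depend on $\pi$ and are computable in polynomial time.

It remains to make the maps stochastic. Let $E$ consist of the three nonconstant rows of the $4\times4$ Sylvester–Hadamard matrix, and put $E^+=E^\top/4$. Then $EE^+=I$, $E\mathbf 1=0$ and $\mathbf 1^\top E^+=0$. For each map $\xi\mapsto\xi M$ above, and the initial vector $\xi^0$, set
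$$P=\tfrac14\mathbf 1\mathbf 1^\top+\delta E^+ME,\qquad b_1=\tfrac14\mathbf 1^\top+\delta\xi^0E,\qquad R=\tfrac12\mathbf 1+\delta E^+(0,0,1)^\top.$$
A small rational $\delta>0$ of polynomial bit length makes this a valid instance. We take $\beta=1$ and no immediate rewards. The belief at the start of period $t$ is $\frac14\mathbf 1^\top+\delta^t\xi E$, so
$$J^\pi(b_1)=\tfrac12+\delta^{N+2}(\kappa+\gamma G^\pi).$$
The threshold $\frac12+\delta^{N+2}\kappa$ separates yes-inputs from no-inputs. ∎

### A.6. Proof of Theorem 4

(i) Given vectors $\psi=(\psi_o)_o$, consider
$$\sum_obT^o\psi_o=\sum_sb_s\sum_{s'}P^a(s,s')\sum_oQ^a(s',o)\psi_o(s').$$
Minimize first over each row of $Q^a$, and then over each row of $P^a$. By Condition 2, the resulting model is in the cloud. It minimizes the expression for all $b\ge0$ at once. The same holds for maximization.

Hence a branch whose continuation values are $b\mapsto b\psi_o$ has value $b\,\mathcal B^a_t(\psi)$, where
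$$\mathcal B^a_t(\psi)=r_t(a)+\beta\Big[\lambda\min_{T\in\mathcal T^a}\sum_oT^o\psi_o+(1-\lambda)\max_{T\in\mathcal T^a}\sum_oT^o\psi_o\Big]$$
and the extrema are taken coordinatewise. By induction, every plan has a linear value. The coefficient vectors of the plans form exactly the sets
$$\Psi_{N+1}=\{R\},\qquad\Psi_t=\mathrm{conv}\big\{\mathcal B^a_t(\psi):a\in\mathcal A,\ \psi\in\Psi_{t+1}^{\mathcal O}\big\}.$$
These sets are compact and convex, and $W_t$ is the support function of $\Psi_t$. If the row sets are finite, $\mathcal B^a_t$ is piecewise affine, so each $\Psi_t$ is a polytope.

(ii) For a fixed action, the best continuation value is
$$\max_{\overline T\in\mathcal T^a}\ \max_{\psi\in\Psi_{t+1}^{\mathcal O}}\ \min_{\underline T\in\mathrm{conv}\,\mathcal T^a}\ \sum_ob\big[\lambda\underline T^o+(1-\lambda)\overline T^o\big]\psi_o.$$
The objective is affine in each of $\psi$ and $\underline T$, and both range over compact convex sets. The minimax theorem allows us to exchange the two inner operations. Maximizing over each $\psi_o$ separately gives (3).

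(iii) Use a grid of mesh $\zeta=\sigma/(N+1)$ in $[0,N+1]^{\mathcal S}$. Let $\widehat\Psi_{N+1}$ consist of the grid vectors dominated by $R$. Let $\widehat\Psi_t$ consist of those dominated by a convex combination of at most $|\mathcal S|+1$ vectors $\mathcal B^a_t(\psi)$ with $\psi\in\widehat\Psi_{t+1}^{\mathcal O}$.

The maps $\mathcal B^a_t$ are monotone and nonexpansive in the maximum norm. Induction and Carathéodory's theorem therefore give two facts. Every vector of $\widehat\Psi_t$ is dominated by a vector of $\Psi_t$. Every $\psi\in\Psi_t$ satisfies $\psi\le\hat\psi+(N+2-t)\zeta\mathbf 1$ for some $\hat\psi\in\widehat\Psi_t$. So the maximum of $b_1\hat\psi$ over $\widehat\Psi_1$ lies in $[W-\sigma,W]$.

To test membership in $\widehat\Psi_t$, enumerate $|\mathcal S|+1$ actions and $(|\mathcal S|+1)|\mathcal O|$ grid vectors. Test those vectors recursively, and solve a linear program for the weights. This takes polynomial space.

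For fixed $|\mathcal S|$ and $|\mathcal O|$, all the sets can be tabulated in time polynomial in the input size and $1/\sigma$. Store one witnessing combination for each pair $(t,\hat\psi)$. These combinations define a randomized controller whose memory states are the pairs. By monotonicity, its value from $(t,\hat\psi)$ is at least $b\hat\psi$. ∎
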